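# Descent Directions and Optimality Conditions for $L^p$-Valued Equilibrium Problems: A Sharp Integral Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how smooth the objective must be for Gong's multiplier rule for efficient solutions to remain true when the constraint has only a Dini derivative. Let the objective take values in an infinite-dimensional separable space $L^p$, $1<p<\infty$, ordered by its positive cone. Assume that it is $C^1$, that its derivative at the solution is surjective, and that the derivative has a concave modulus of continuity $\omega$ along rays from the solution. The rule holds for all such problems if and only if $\int_0^1\omega(t)t^{-1-1/p}dt<\infty$. The same test decides whether descent directions always exist. For $p\ge2$ the restriction to rays can be dropped, and divergence of the integral yields a $C^{1,\omega}$ diffeomorphism of $L^p$ with no descent direction at any point. A $C^{1,1/2}$ diffeomorphism with this property exists for every nonzero closed convex pointed cone with empty interior in $\ell^2$. For the positive cone, the exponent $1/2$ cannot be increased.

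*Key words and phrases:* Vector equilibrium problems, Efficient solution, Descent direction, Dini derivative, Ljusternik theorem.

## 1. Introduction

Multiplier rules for vector equilibrium problems cover vector optimization problems and vector variational inequalities at the same time. Wei and Gong [1] obtained such rules for weakly and properly efficient solutions with Fréchet differentiable data. Gong [2] treated efficient solutions for ordering cones that may have empty interior, his motivating examples being the positive cones of $\ell^p$ and $L^p$. He assumed a $C^1$ objective with surjective derivative and a Fréchet differentiable constraint. Luu and Hang [3] and Bao and Mordukhovich [4] gave other necessary conditions for cones without interior points.

Inequality constraints usually require much less than Fréchet differentiability. Blot [5] worked with Gâteaux derivatives in scalar problems. Jeyakumar and Luc [6] based their convexificators on Dini derivatives, and Ginchev, Guerraggio and Rocca [7] used Dini derivatives in finite-dimensional Lipschitz vector problems. When the ordering cone has interior points, information along lines suffices, because the objective can be improved along a line segment. The proof in [2] instead follows a curve supplied by the Ljusternik theorem. It is therefore natural to ask whether that curve can be straightened, and the assumption on the constraint weakened accordingly.

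In this paper we answer this question for infinite-dimensional separable spaces $L^p$, $1<p<\infty$. Consider the $C^1$ objectives whose derivative is surjective at the reference point and has a concave modulus $\omega$ along rays from that point. Descent directions exist for all of them, and the multiplier rule extends to Dini derivatives, exactly when
$$I_p(\omega):=\int_0^1\frac{\omega(t)}{t^{1+1/p}}\,dt<\infty$$
(Theorem 3.4). In particular, the extension is false under the $C^1$ hypothesis of [2], even for one continuous scalar constraint. For $p\geq 2$ the test is also exact for the ordinary modulus of continuity. For ordinary Hölder classes and $p>(1+\sqrt5)/2$, the exact condition on the exponent is $\alpha>1/p$. For smaller $p$ we show only that the ordinary critical exponent lies in $[p-1,1/p]$.

The integral $I_p$ is familiar from the sample continuity of stochastic processes. There its sufficiency comes from Kolmogorov's chaining argument, and its sharpness was studied by Hahn and Klass [8] and Kôno [9]. Our positive result combines chaining with the iteration of Graves [10]. An unbounded process does not by itself give our negative result, since a $C^1$ mapping into $L^p$ is order bounded on every segment. We combine the usual translated bumps at many scales with a tail cut-off of the kind used by Moulis [11]. The oscillation along a line then grows with the direction of the line, so that no direction can dominate it. To our knowledge, neither the threshold for descent directions nor the resulting examples have appeared before.

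## 2. Preliminaries and Definitions

Throughout, $X,Y,Z$ are real Banach spaces, and $C\subset Y$, $K\subset Z$ are nonzero closed convex pointed cones with $\operatorname{int}K\ne\emptyset$. Their dual cones are $C^*$ and $K^*$. We write $y\le y'$ for $y'-y\in C$. We always assume $1<p<\infty$, and we order $\ell^p$ and $L^p(\mu)$ by their positive cones unless another cone is named. The letter $M$ denotes constants that may change from line to line.

Let $S\subset X$ be open and convex, and let $F:S\times S\to Y$ and $g:S\to Z$. Put $A=\{x\in S:g(x)\in-K\}$ and $F_{\bar x}=F(\bar x,\cdot)$.

**Definition 2.1.** A point $\bar x\in A$ is an *efficient solution* of the constrained vector equilibrium problem (VEPC) if $F(\bar x,y)\notin-C\setminus\{0\}$ for all $y\in A$. The case $F(x,y)=f(y)-f(x)$ is the constrained vector optimization problem (VOPC).

**Definition 2.2.** A vector $h$ is a *descent direction* of $f:S\to Y$ at $x$ if $f(x+th)-f(x)\in-C\setminus\{0\}$ for all sufficiently small $t>0$.

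**Definition 2.3.** A bounded linear operator $G:X\to Z$ is a *Dini derivative* of $g$ at $\bar x$ if
$$\liminf_{t\downarrow0}\Big\|\frac{g(\bar x+th)-g(\bar x)}t-Gh\Big\|=0\quad\text{for all }h\in X.$$

A Fréchet derivative is a Dini derivative. So is the lower Dini directional derivative of a real function, whenever it is linear and continuous.

**Definition 2.4.** A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. A $C^1$ mapping $f$ is *of class $C^{1,\omega}$* if, for some $M$,
$$\|f'(x)-f'(x')\|\le M\omega(\|x-x'\|)\tag{1}$$
for all $x,x'$ in its domain. It is *radially $C^{1,\omega}$ at $\bar x$* if it is $C^1$ on a ball about $\bar x$ and (1) holds whenever $x,x'$ lie in this ball and on a common closed ray from $\bar x$. For $\omega(t)=t^\alpha$ we write $C^{1,\alpha}$.

We need three lemmas, which are proved in the appendix. The first is a version of the Ljusternik theorem [2, Lemma 2.1] in which a single correction serves a whole segment.

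**Lemma 2.1.** *Let $\omega$ be a modulus with $I_p(\omega)<\infty$. Let $f:S\to L^p(\mu)$ be radially $C^{1,\omega}$ at $\bar x$, with $f'(\bar x)$ surjective. Then for every $x$ of sufficiently small norm there is $u\in X$, with $\|u\|=o(\|x\|)$, such that*
$$f(\bar x+t(x+u))-f(\bar x)\le t f'(\bar x)x\quad\text{for all }t\in[0,1].$$

**Lemma 2.2.** *If $\omega$ is a modulus with $I_p(\omega)=\infty$, there are numbers $c_k\ge0$, $k\ge0$, such that*
$$\sum_kc_k<\infty,\qquad\sum_k2^{k/p}c_k=\infty,\tag{2}$$
*and $\sum_kc_k\min(1,2^kt)\le\omega(t)$ for all $t\ge0$.*

Put $\beta=\min(1,p-1)$. For two vectors $x,x'$, let $\gamma(x,x')=1$ if they lie on a common closed ray from the origin, and let $\gamma(x,x')=\beta$ otherwise. Thus $\gamma\equiv1$ when $p\ge2$. Applying a linear operator to both vectors does not decrease $\gamma$.

**Lemma 2.3.** *There is a $C^1$ mapping $T:\ell^p\to\ell^p$ such that, for all $x,x'\in\ell^p$,*

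(a) *$T(x)$ and $x$ differ in only finitely many coordinates;*

(b) *$\|T(x)\|\le1$ and $\|T'(x)\|\le M$;*

(c) *$\|T'(x)-T'(x')\|\le M\min(1,\|x-x'\|)^{\gamma(x,x')}$.*

## 3. Optimality Condition

We first prove the multiplier rule, and then show that its integral condition cannot be relaxed.

**Theorem 3.1.** *Let $Y=L^p(\mu)$, and let $\omega$ be a modulus with $I_p(\omega)<\infty$. Let $\bar x$ be an efficient solution of the VEPC with $F(\bar x,\bar x)=0$. Suppose that $F_{\bar x}$ is radially $C^{1,\omega}$ at $\bar x$, that $F'_{\bar x}(\bar x)$ is surjective, and that $G$ is a Dini derivative of $g$ at $\bar x$. Then there are $y^*\in C^*$ and $z^*\in K^*\setminus\{0\}$ with*
$$y^*\circ F'_{\bar x}(\bar x)+z^*\circ G=0,\qquad z^*(g(\bar x))=0.\tag{3}$$
*If $G$ is surjective, then $y^*\ne0$.*

*Proof.* Put $L=F'_{\bar x}(\bar x)$ and $W=\{h:Lh\in-C\}$. We first show that
$$\text{every }h\in W\text{ is a limit of descent directions of }F_{\bar x}\text{ at }\bar x.\tag{4}$$
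Since $L$ is onto and $C$ is nonzero and pointed, the vectors $h$ with $Lh\in-C\setminus\{0\}$ are dense in $W$. For such an $h$, apply Lemma 2.1 to $x=\varepsilon h$ and put $h_\varepsilon=h+u/\varepsilon$. Then $h_\varepsilon\to h$ as $\varepsilon\downarrow0$, and
$$F(\bar x,\bar x+th_\varepsilon)\in tLh-C\subset-C\setminus\{0\}\quad(0<t\le\varepsilon).$$
This proves (4).

Next we show that the convex set $g(\bar x)+G(W)$ misses $-\operatorname{int}K$. Otherwise (4) gives a descent direction $h$ with $g(\bar x)+Gh\in-\operatorname{int}K$. By Definition 2.3 there are $t_n\downarrow0$, $t_n<1$, such that
$$w_n:=g(\bar x)+\frac{g(\bar x+t_nh)-g(\bar x)}{t_n}\in-K.$$
Hence $g(\bar x+t_nh)=(1-t_n)g(\bar x)+t_nw_n\in-K$. For large $n$ this contradicts the efficiency of $\bar x$.

The separation theorem now gives $z^*\in K^*\setminus\{0\}$ with $z^*(g(\bar x)+Gh)\ge0$ for all $h\in W$. Taking $h=0$ and using $g(\bar x)\in-K$, we get $z^*(g(\bar x))=0$. Thus $z^*\circ G$ is nonnegative on $W$, and so it vanishes on $\ker L$. By the open mapping theorem, $z^*\circ G=-y^*\circ L$ for some $y^*\in Y^*$. Since $L(W)=-C$, we have $y^*\in C^*$. If $G$ is onto, then $z^*\circ G\ne0$, so $y^*\ne0$. ∎

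**Remark 3.1.** The assumptions on $Y$ and $\omega$ were used only to obtain (4). For a differentiable objective with $L$ onto, (4) also holds whenever $\operatorname{int}C\ne\emptyset$, because every $h$ with $Lh\in-\operatorname{int}C$ is then a descent direction. It holds for every $C$ if $L$ is onto and $F_{\bar x}$ is affine, as in vector variational inequalities.

For the construction, fix nonnegative numbers $c_k$ satisfying (2), and define the moduli
$$\omega_\gamma(t)=\sum_{k\ge0}c_k\min(1,2^kt)^\gamma,\qquad\gamma\in\{\beta,1\}.$$
They satisfy
$$\omega_\beta(t)\ge\omega_1(t)\ge\Big(\sum_kc_k\Big)\min(1,t).\tag{5}$$
We give $\mathbb R\times\ell^p$ the norm $|s|+\|x\|$.

**Lemma 3.1.** *Let $J$ be an open interval of finite length $|J|>0$, and let $\varepsilon>0$. There is a $C^1$ mapping $R:\mathbb R\times\ell^p\to\ell^p$ with the following properties.*

(a) *$R(s,\cdot)=0$ for $s$ outside a compact subset of $J$.*

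(b) *$\|R\|\le\varepsilon$ and $\|R'\|\le\varepsilon$ everywhere, and*
$$\|R'(s,x)-R'(s',x')\|\le\varepsilon\,\omega_{\gamma(x,x')}(|s-s'|+\|x-x'\|).$$

(c) *For all $a,d\in\ell^p$ with $d\ge0$, the inequality $R(s,a-sd)\le2|J|d$ fails for some $s\in J$.*

*Proof.* Write $J=(\sigma,\sigma+5\delta)$ and fix $m\ge0$ with $2^{-m}\le\delta/2$. Fix a $C^\infty$ function $\chi$ supported in $[-1,1]$ with $\chi(0)=1$. Let $n\ge m$ and $N\ge2^n\delta$ be integers, to be chosen later. The constants $M$ below do not depend on $k$, $n$ or $N$.

Index the coordinates of $\ell^p$ by the pairs $(i,j)\in\mathbb N\times\{1,\dots,N\}$. For $y\in\ell^p$ put $\hat y_i=N^{-1}\sum_jy_{ij}$. By convexity,
$$\sum_i|\hat y_i|^p\le N^{-1}\|y\|^p.\tag{6}$$
For $1\le j\le N$ and $m\le k\le n$, put $s_j=\sigma+\delta+j\delta/N$ and
$$\chi_{kj}(s)=2^{k/p}\big[\chi(2^k(s-s_j))-\chi(2^k(s-s_j-2\delta))\big].$$
These functions have compact support in $J$, and
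$$\chi_{kj}(s_j)=2^{k/p},\qquad\chi_{kj}(s_j+2\delta)=-2^{k/p}.\tag{7}$$

Define operators $B_k(s)$ on $\ell^p$ by $(B_k(s)y)_{ij}=\chi_{kj}(s)\hat y_i$. They depend smoothly on $s$. The points $s_j$ have spacing $\delta/N\le2^{-k}$, so a given $s$ belongs to the support of $\chi_{kj}$ for at most $6N2^{-k}/\delta$ indices $j$. By (6), for $l=0,1,2$,
$$\|B_k^{(l)}(s)y\|^p\le\frac{6N2^{-k}}\delta\,\big(M2^{k/p}2^{kl}\big)^p\,\frac{\|y\|^p}N.$$
Therefore
$$\|B_k^{(l)}(s)\|\le M2^{kl}\qquad(l=0,1,2).\tag{8}$$

Let $T_k(x)=2^{-k}T(2^kx)$, with $T$ from Lemma 2.3, and let $r_k(s,x)=B_k(s)T_k(x)$. The partial derivatives of $r_k$ are $B_k'(s)T_k(x)$ and $B_k(s)T'(2^kx)$. Since $\|T_k\|\le2^{-k}$ and $\|T_k'\|\le M$, (8) gives
$$\|r_k\|\le M,\qquad\|r_k'\|\le M.\tag{9}$$
Put $\Delta=|s-s'|+\|x-x'\|$. Between $(s,x)$ and $(s',x')$, the first partial derivative changes by at most $M2^k\Delta$. The second changes by at most $M2^k\Delta+M\min(1,2^k\Delta)^{\gamma(x,x')}$. Together with (9), this yields
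$$\|r_k'(s,x)-r_k'(s',x')\|\le M\min(1,2^k\Delta)^{\gamma(x,x')}.\tag{10}$$

By (9) and (10) there is $\eta>0$, independent of $n$ and $N$, such that $\eta\sum_{k=m}^nc_kr_k$ satisfies (b) with $\varepsilon/2$. Using (2), choose $n$ so that
$$\Gamma:=\eta\sum_{k=m}^n2^{k/p}c_k\ge10,$$
and then choose $N\ge2^n\delta$.

Let $\psi$ be a $C^\infty$ function with compact support in $J$ that equals $1$ on $[\sigma+\delta,\sigma+4\delta]$. By (5), there is $v\in\ell^p$ with all $v_{ij}>0$ and of such small norm that $\psi(s)v$ satisfies (b) with $\varepsilon/2$. Then
$$R(s,x)=\psi(s)v+\eta\sum_{k=m}^nc_kr_k(s,x)$$
satisfies (a) and (b).

To prove (c), consider the $2N$ points $a-s_jd$ and $a-(s_j+2\delta)d$. By Lemma 2.3(a), there is an index $i$ such that each of $T_m,\dots,T_n$ preserves the coordinates $(i,1),\dots,(i,N)$ of all these points. Choose $j$ with $d_{ij}\le\hat d_i$. By (7),
$$R(s_j,a-s_jd)_{ij}=v_{ij}+\Gamma(\hat a_i-s_j\hat d_i),$$
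$$R\big(s_j+2\delta,\,a-(s_j+2\delta)d\big)_{ij}=v_{ij}-\Gamma\big(\hat a_i-(s_j+2\delta)\hat d_i\big).$$
The sum of these two numbers is $2v_{ij}+2\delta\Gamma\hat d_i>20\delta d_{ij}$. Hence one of them exceeds $10\delta d_{ij}=2|J|d_{ij}$. ∎

**Theorem 3.2.** *Let $Y$ be separable. Suppose that there are bounded linear operators $Q:Y\to\ell^p$ and $E:\ell^p\to Y$ with $Q(C)\subset\ell^p_+$ and $QE=I$. Let $c_k\ge0$ satisfy (2), and let $0<\varepsilon<1$. Then there is a $C^1$ diffeomorphism $f$ of $Y$ onto itself such that $f(0)=0$, $f'(0)=I$,*
$$\|f'(x)-I\|\le\varepsilon,\qquad\|f'(x)-f'(x')\|\le\varepsilon\,\omega_{\gamma(x,x')}(\|x-x'\|)\tag{11}$$
*for all $x,x'$, and the following property holds.*

(N) *For every $x\in Y$ and every $h\ne0$, there are arbitrarily small $t>0$ with $f(x+th)-f(x)\notin-C$.*

*In particular, $f$ has no descent direction at any point.*

*Proof.* By separability, there is a countable set $\Lambda$ in the unit ball of $Y^*$ such that every $h\ne0$ satisfies $\lambda(h)>0$ for some $\lambda\in\Lambda$. Let $(\lambda_n,J_n)_{n\ge1}$ enumerate all pairs in which $\lambda_n\in\Lambda$ and $J_n$ is a nonempty open interval with rational endpoints that does not contain $0$.

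Partition the coordinates of $\ell^p$ into infinitely many infinite sets. This splits $Q$ and $E$ into operators $Q_n:Y\to\ell^p$ and $E_n:\ell^p\to Y$ with
$$Q_n(C)\subset\ell^p_+,\qquad Q_nE_n=I,\qquad Q_nE_m=0\quad(m\ne n).$$
Their norms are at most $\|Q\|$ and $\|E\|$, respectively. Put $M_0=\max(\|E\|,1+\|Q\|)$. Let $R_n$ be given by Lemma 3.1 for the interval $J_n$ and the number $2^{-n}M_0^{-3}\varepsilon$, and define
$$f(x)=x+\sum_{n\ge1}E_nR_n(\lambda_n(x),Q_nx).$$

This series and the series of derivatives converge uniformly. The estimates (11) follow from Lemma 3.1(b), from (5), and from $\omega_\gamma(M_0t)\le M_0\omega_\gamma(t)$. Lemma 3.1(a) gives $f(0)=0$ and $f'(0)=I$. Since $f-I$ is a $C^1$ contraction, $f$ is a diffeomorphism onto $Y$.

Suppose that (N) fails. Then there are $x$, $h\ne0$ and $t_0>0$ with $f(x+th)\le f(x)$ for $0\le t\le t_0$. After rescaling $h$ and $t_0$, we may assume that $\lambda(h)=1$ for some $\lambda\in\Lambda$. Put $s_0=\lambda(x)$. Choose a rational $\tau\in(s_0,s_0+t_0)$, negative if $s_0<0$, and a rational $\sigma\in(s_0,(s_0+\tau)/2)$. There is $n$ with $\lambda_n=\lambda$ and $J_n=(\sigma,\tau)$.

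Put $d=-Q_nh$ and $a=Q_nx+s_0d$. Apply $Q_n$ to the inequality $f(x+th)\le f(x)$ with $t=s-s_0$. Since $R_n(s_0,\cdot)=0$, we obtain
$$R_n(s,a-sd)\le(s-s_0)d\qquad(s_0\le s\le\tau).$$
At $s=\sigma$ the left side vanishes, so $d\ge0$. For $s\in J_n$ we have $s-s_0\le2|J_n|$, and hence $R_n(s,a-sd)\le2|J_n|d$. This contradicts Lemma 3.1(c). ∎

Property (N) allows a single continuous constraint to defeat the multiplier rule.

**Theorem 3.3.** *Let $f:Y\to Y$ be a $C^1$ diffeomorphism with property (N), and let $\bar x\in Y$. Take $S=X=Y$ and $K=[0,\infty)$. There is a continuous function $g:Y\to\mathbb R$ with $g(\bar x)=0$ such that:*

(a) *$g$ has exactly one Dini derivative $G$ at $\bar x$; it is nonzero and equals the lower Dini directional derivative;*

(b) *$\bar x$ is an efficient solution of the VOPC;*

(c) *if $y^*\in C^*$, $z^*\ge0$ and $y^*\circ f'(\bar x)+z^*G=0$, then $y^*=0$ and $z^*=0$.*

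*Proof.* By translation we may assume that $\bar x=0$ and $f(0)=0$. Choose $h_0$ with $f'(0)h_0\in C\setminus\{0\}$, and $G\in Y^*$ with $\|G\|=1$ and $Gh_0>0$. Evaluating the equation in (c) at $h_0$ gives $z^*=0$, and then $y^*=0$.

Define
$$\varphi(x)=\operatorname{dist}(f(x),-C),\qquad\Phi(x)=\max_{0\le t\le1}\varphi(tx).$$
Both functions are continuous, and $0\le\varphi\le\Phi$. By (N), $\Phi(x)>0$ for $x\ne0$. Hence the function
$$g(x)=Gx+2\|x\|\Big(1-\frac{\varphi(x)}{\Phi(x)}\Big)\quad(x\ne0),\qquad g(0)=0,$$
is continuous. If $x\ne0$ and $f(x)\in-C$, then $g(x)\ge\|x\|>0$. This proves (b).

Let $h\ne0$ and $\tau>0$. The maximum of $\varphi(th)$ over $[0,\tau]$ is positive, so it is attained at some $t\in(0,\tau]$. At this point $\varphi(th)=\Phi(th)$, and so $g(th)=tGh$. Since $g\ge G$ everywhere, we get $\liminf_{t\downarrow0}g(th)/t=Gh$. Any Dini derivative $\tilde G$ satisfies $\tilde Gh\ge Gh$ for all $h$, and thus equals $G$. This proves (a). ∎

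We say that a class of $Y$-valued mappings satisfies the *Dini multiplier rule* if (3) has a solution $y^*\in C^*$, $z^*\in K^*\setminus\{0\}$ in the following situation: $\bar x$ is an efficient solution of a VEPC, $F(\bar x,\bar x)=0$, the mapping $F_{\bar x}$ belongs to the class and has surjective derivative at $\bar x$, and $G$ is a Dini derivative of $g$ at $\bar x$.

**Theorem 3.4.** *Let $Y=L^p(\mu)$, $1<p<\infty$, be separable and infinite-dimensional, and let $\omega$ be a modulus. The following are equivalent.*

(i) *$I_p(\omega)<\infty$.*

(ii) *Every mapping from an open subset of a Banach space into $Y$ that is radially $C^{1,\omega}$ at $\bar x$, with surjective derivative there, has a descent direction at $\bar x$.*

(iii) *The mappings that are radially $C^{1,\omega}$ at $\bar x$ satisfy the Dini multiplier rule.*

*If $p\ge2$, the equivalence remains true with "of class $C^{1,\omega}$" in place of "radially $C^{1,\omega}$ at $\bar x$". Moreover, if $p\geq2$ and (i) fails, a single $C^{1,\omega}$ diffeomorphism of $Y$ has no descent direction at any point.*

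*Proof.* Theorem 3.1 and the proof of (4) show that (i) implies (ii) and (iii), in either version.

Suppose that $I_p(\omega)=\infty$. Choose pairwise disjoint sets $\Omega_n$ of finite positive measure, and put
$$(Qy)_n=\mu(\Omega_n)^{1/p-1}\int_{\Omega_n}y\,d\mu,\qquad Ea=\sum_na_n\mu(\Omega_n)^{-1/p}1_{\Omega_n}.$$
These operators satisfy the assumptions of Theorem 3.2. Take the numbers $c_k$ from Lemma 2.2, so that $\omega_1\le\omega$. By (11), the resulting diffeomorphism is radially $C^{1,\omega}$ at $0$, and it is of class $C^{1,\omega}$ if $p\ge2$. It violates (ii) by property (N), and (iii) by Theorem 3.3. ∎

## 4. Application

We now apply these results to objectives with Hölder continuous derivative and to arbitrary ordering cones in $\ell^2$. By Theorem 3.3, every failure of the multiplier rule below already occurs for a VOPC with one continuous scalar constraint.

**Theorem 4.1.** *Let $Y=L^p(\mu)$ be separable and infinite-dimensional, with $(1+\sqrt5)/2<p<\infty$, and let $0<\alpha\le1$. The $C^{1,\alpha}$ mappings satisfy the Dini multiplier rule if and only if $\alpha>1/p$. If $\alpha>1/p$, they have descent directions wherever their derivative is surjective. If $\alpha\le1/p$, some $C^{1,\alpha}$ diffeomorphism of $Y$ has no descent direction at any point.*

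*Proof.* For $\alpha>1/p$, apply Theorem 3.4. For the converse, use $c_k=2^{-k/p}$ in Theorem 3.2. The assumption on $p$ says that $\beta>1/p$. Hence
$$\omega_\beta(t)=t^\beta\sum_{2^kt\le1}2^{k(\beta-1/p)}+\sum_{2^kt>1}2^{-k/p}\le Mt^{1/p}\qquad(t>0).$$
The diffeomorphism is therefore $C^{1,1/p}$. Its derivative is bounded, so it is also $C^{1,\alpha}$ for every $\alpha\le1/p$. Theorem 3.3 completes the proof. ∎

**Remark 4.1.** Let $1<p\le(1+\sqrt5)/2$. The same coefficients give $\omega_\beta(t)\le\sum_k2^{-k/p}(2^kt)^\alpha\le Mt^\alpha$ for $0<\alpha<p-1$. Thus the critical exponent for the ordinary Hölder classes lies in $[p-1,1/p]$. We have not determined it. For the radial classes it is $1/p$, by Theorem 3.4.

**Theorem 4.2.** *Let $C$ be any nonzero closed convex pointed cone in $Y=\ell^2$. If $\operatorname{int}C=\emptyset$ and $\omega$ is a modulus with $I_2(\omega)=\infty$, then some $C^{1,\omega}$ diffeomorphism of $Y$ has property (N). Consequently, the $C^{1,1/2}$ mappings satisfy the Dini multiplier rule if and only if $\operatorname{int}C\ne\emptyset$.*

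*Proof.* The last assertion follows from the first, Theorem 3.3 and Remark 3.1. For the first we distinguish two cases.

Suppose that $C-C\ne Y$. Choose $v\notin C-C$ with $\|v\|=1/2$, and put
$$f(x)=x+(1+\|x\|^2)^{1/2}v.$$
Then $\|f'-I\|\le1/2$ and $f'$ is Lipschitz. Since $\omega(t)\ge\omega(1)\min(1,t)$, the mapping $f$ is a $C^{1,\omega}$ diffeomorphism. For $h\ne0$ and $t>0$, strict convexity shows that $f(x+2th)-2f(x+th)+f(x)$ is a positive multiple of $v$. Hence $f(x+th)-f(x)$ and $f(x+2th)-f(x)$ cannot both lie in $-C$. This gives (N).

Suppose now that $C-C=Y$, and regard $C^*$ as a subset of $Y$. Write the standard basis vectors as $e_i=a_i-b_i$ with $a_i,b_i\in C$, and put $w_n=\sum_{i\le n}(a_i+b_i)$. If $\langle y,w_n\rangle\ge1/n$ for every unit vector $y\in C^*$, the bipolar theorem shows that $C$ contains the ball of radius $1/n$ about $w_n$. This is impossible, so there are unit vectors $y_n\in C^*$ with
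$$\sum_{i\le n}|\langle y_n,e_i\rangle|\le\langle y_n,w_n\rangle<1/n.$$
Thus $y_n\to0$ weakly. Passing to a subsequence, we may assume that $\sum_{m\ne n}|\langle y_m,y_n\rangle|\le1/2$.

The Gram matrix of $(y_n)$ is then bounded and invertible on $\ell^2$. Therefore $Qx=(\langle y_n,x\rangle)_n$ is bounded and has the right inverse $E=Q^*(QQ^*)^{-1}$. Also $Q(C)\subset\ell^2_+$. Lemma 2.2 and Theorem 3.2 with $p=2$ now give the required diffeomorphism. ∎

By Theorem 4.1, the exponent $1/2$ in Theorem 4.2 cannot be increased when $C=\ell^2_+$.

## 5. Appendix

Let $D$ be the set of dyadic rationals in $[0,1]$, and put
$$q(\rho)=\sum_{k\ge0}2^{k/p}\omega(2^{-k}\rho).$$
If $I_p(\omega)<\infty$, comparison on dyadic intervals gives $q(1)<\infty$. Dominated convergence then gives $q(\rho)\to0$ as $\rho\downarrow0$. The next lemma is the classical chaining estimate.

**Lemma A.** *Let $s:[0,1]\to L^p(\mu)$ satisfy $s(0)=0$ and $\|s(t)-s(t')\|\le b\,\omega(\rho|t-t'|)$, where $q(\rho)<\infty$. Then $\big\|\sup_{t\in D}|s(t)|\big\|\le b\,q(\rho)$.*

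*Proof.* Put $d_k=\max_{0\le j<2^k}|s((j+1)2^{-k})-s(j2^{-k})|$. Bounding the maximum of the $p$th powers by their sum gives $\|d_k\|\le2^{k/p}b\,\omega(2^{-k}\rho)$. The binary expansion of $t\in D$ gives $|s(t)|\le\sum_kd_k$. ∎

*The proof of Lemma 2.1.* We may assume that $\bar x=0$ and $f(0)=0$. Replacing $\omega$ by a multiple, we may also take $M=1$ in (1). Put $L=f'(0)$ and $r=f-L$. Let $\rho>0$ be small. For $\|z\|\le\rho$, define $s_z(t)=r(tz)/t$ for $0<t\le1$, and $s_z(0)=0$.

Since $r'(0)=0$, for $\|z\|,\|z'\|\le\rho$ and all $t\in[0,1]$ we have
$$s_z(t)-s_{z'}(t)=\int_0^1r'\big(t(z'+\lambda(z-z'))\big)(z-z')\,d\lambda.$$
By the radial estimate, $s_z-s_{z'}$ satisfies the assumption of Lemma A with $b=\|z-z'\|$. As $s_0=0$, it follows that $H(z)=\sup_{t\in D}|s_z(t)|$ belongs to $L^p(\mu)$, that $H(0)=0$, and that
$$\|H(z)-H(z')\|\le q(\rho)\|z-z'\|\qquad(\|z\|,\|z'\|\le\rho).\tag{12}$$

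By the open mapping theorem there is $\kappa$ such that every $y$ has a preimage under $L$ of norm at most $\kappa\|y\|$. Given a small $x\neq0$, put $\rho=2\|x\|$ and $\theta=\kappa q(\rho)$. We may assume that $\theta\le1/2$. Starting from $u_0=0$, use (12) to choose successively $u_{k+1}$ with
$$Lu_{k+1}=-H(x+u_k),\qquad\|u_{k+1}-u_k\|\le\theta^{k+1}\|x\|.$$
The induction is legitimate because $\|u_k\|\le2\theta\|x\|\le\|x\|$, so that $\|x+u_k\|\le\rho$.

The sequence converges to some $u$ with $\|u\|\le2\theta\|x\|=o(\|x\|)$ and $Lu=-H(x+u)$. For $z=x+u$ and $t\in D$,
$$f(tz)=t\big(Lx-H(z)+s_z(t)\big)\le tLx.$$
Since $f$ is continuous and the cone is closed, this extends to all $t\in[0,1]$. ∎

*The proof of Lemma 2.2.* Let $\tilde\omega$ agree with $\omega$ at $0$ and at the points $2^{-k}$, $k\ge0$, be affine on each interval $[2^{-k-1},2^{-k}]$, and be constant on $[1,\infty)$. By concavity and monotonicity, $\tilde\omega\le\omega$ everywhere and $\tilde\omega\ge\omega/2$ on $[0,1]$.

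Let $m_k$ be the slope of $\tilde\omega$ on $[2^{-k-1},2^{-k}]$, and let $m_{-1}=0$. Then $c_k=2^{-k}(m_k-m_{k-1})\ge0$. Integrating $\tilde\omega'$ gives
$$\tilde\omega(t)=\sum_{k\ge0}c_k\min(1,2^kt).$$
In particular, $\sum_kc_k=\omega(1)$. Finally,
$$\infty=\tfrac12I_p(\omega)\le\sum_kc_k\int_0^\infty\frac{\min(1,2^kt)}{t^{1+1/p}}\,dt=\frac{p^2}{p-1}\sum_k2^{k/p}c_k.\qquad∎$$

*The proof of Lemma 2.3.* Let $\vartheta:[0,\infty)\to[0,1]$ be a $C^\infty$ function equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Put $b(x)=\vartheta(\|x\|)$.

The derivative of $\|x\|^p$ is $p(|x_n|^{p-1}\operatorname{sgn}x_n)_n$, which is $\beta$-Hölder on bounded sets. The function $b$ is a smooth function of $\|x\|^p$ with bounded support, so $b'$ is bounded and $\beta$-Hölder. For a unit vector $e$ and $s\ge0$, the functional $b'(se)$ is $\vartheta'(s)$ times the derivative of the norm at $e$. Hence $b'$ is uniformly Lipschitz along rays from the origin.

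Let $P_n$ be the projection that sets the first $n-1$ coordinates equal to zero, and put $b_n=b\circ P_n$. Then, uniformly in $n$,
$$\|b_n'(x)\|\le M,\qquad\|b_n'(x)-b_n'(x')\|\le M\min(1,\|x-x'\|)^{\gamma(x,x')}.\tag{13}$$

Define $T(x)=(x_nb_n(x))_n$. Every point has a neighborhood on which $b_n\equiv1$ for all large $n$. This proves (a) and shows that $T$ is $C^1$, with
$$(T'(x)h)_n=b_n(x)h_n+x_n\,b_n'(x)h.$$
Let $n(x)$ be the least $n$ with $\|P_nx\|<1$. For $n<n(x)$, both $b_n(x)$ and $b_n'(x)$ vanish. Thus $\|T(x)\|\le1$ and $\|T'(x)\|\le1+M$, which proves (b).

For (c), assume by symmetry that $n(x)\le n(x')$. The $n$th coordinate of $(T'(x)-T'(x'))h$ is
$$(b_n(x)-b_n(x'))h_n+(x_n-x_n')\,b_n'(x')h+x_n\big(b_n'(x)-b_n'(x')\big)h.$$
The last term vanishes for $n<n(x)$, and $\|P_{n(x)}x\|<1$. Therefore
$$\|T'(x)-T'(x')\|\le2M\|x-x'\|+\sup_n\|b_n'(x)-b_n'(x')\|.$$
Now (c) follows from (13) when $\|x-x'\|\le1$, and from (b) otherwise. ∎
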